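# Compiling to trainable neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete programs are compiled to neurons so that they can be linked with a network and trained. Yet existing compiler correctness theorems say nothing about where training ends. We determine exactly which programs over finite data admit a theorem that does. Call a compilation correct for learning if, on every dataset consistent with the program, every second-order stationary point of the loss has small error. Such compilations exist if and only if quadratic polynomials separate the program's outputs. One may further ask that the trained network decode, input by input, to discrete values on which the source program gives the right answers. This is possible if and only if the program's constraints have bounded width. In that case 25 neurons per input value suffice, whatever the dataset and however small the target error. Both impossibility results are unconditional, and cover every twice differentiable loss in every dimension. Both positive results extend to nonlinear networks whose last hidden layer linearly represents the hidden values.

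## 1 Introduction

For which discrete programs can a compiler guarantee that training works? We answer this question for programs over finite data.

Consider a task from the paper of Velez-Ginorio, Amin, Kording and Zdancewic that introduced the language Cajal [1]. Given two images of digits, we must decide whether they have the same parity. The programmer writes the discrete part,

$$\mathsf{eq}(x,y)=\mathsf{if}\ x\ \mathsf{then}\ (\mathsf{if}\ y\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{ff})\ \mathsf{else}\ (\mathsf{if}\ y\ \mathsf{then}\ \mathsf{ff}\ \mathsf{else}\ \mathsf{tt}),$$

and a network learns to supply $x$ and $y$ from the final answers alone. Cajal compiles $\mathsf{eq}$ to a bilinear map that provably agrees with it on booleans. Its authors point out that this falls short of what users need, which is that the linked network learns. They leave that property to experiments, because nonlinear learning dynamics are hard to predict.

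The gap is real. We show that Cajal's compilation of $\mathsf{eq}$ has a bad local minimum on a dataset of four images. A different compiler repairs $\mathsf{eq}$ on every dataset, but no compiler repairs the parity of three booleans. To prove such statements we study the points where training can stop, which avoids solving the dynamics. The main finding is this:

> *A program can be compiled so that training always ends at discrete values fitting the data exactly when its constraints can be solved by local consistency.*

Our contributions are:

- We define compiler correctness for learning (Section 4.1).
- We prove two dichotomies. Correct outputs can be guaranteed exactly for programs of order at most two. Correct outputs through discrete values can be guaranteed exactly under bounded width, and then in a fixed dimension (Section 4.2).
- We carry the guarantees over to linked networks and gradient flow (Section 4.3), and classify some familiar programs (Section 5).

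## 2 Loss landscapes

Let $L$ be a $C^2$ function on a Euclidean space and let $\gamma\ge0$. A point $g$ is **$\gamma$-stationary** if

$$\|\nabla L(g)\|\le\gamma\qquad\text{and}\qquad\nabla^2L(g)\succeq-\gamma I .$$

We say **stationary** when $\gamma=0$. The term always includes the second-order condition.

These are the points where gradient methods can be expected to stop. Such methods almost always avoid critical points with a direction of negative curvature [4], and have no general way to leave the others. The usual way to certify a nonconvex loss is therefore to prove that all its stationary points are good. We allow $\gamma>0$ because losses such as cross entropy may have no exact minimizer.

## 3 Programs as constraints

Fix finite sets $D$ of input values and $Y$ of outputs. We identify a program with the function $f:D^k\to Y$ it computes, where $k\ge1$. A **library** is a finite set of programs. For $D=Y=\{\mathsf{tt},\mathsf{ff}\}$, nested conditionals define every such function in Cajal.

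Observing that $f$ returned $y$ constrains its arguments to the **fibre** $R=f^{-1}(y)$. Let $\Gamma$ be the set of nonempty fibres of the library, each tagged with its $f$ and $y$. An **instance** is a finite list of constraints $(v_1,\dots,v_k;R)$ on variables, with $R\in\Gamma$. A **solution** assigns values in $D$ so that every constrained tuple lies in its fibre.

A program has **order at most two** if for any two of its fibres $R\ne R'$ there is a function

$$\theta(\mathbf a)=\sum_i b_i(a_i)+\sum_{i<j}c_{ij}(a_i,a_j)\tag{1}$$

with $\theta\ge1$ on $R$ and $\theta\le-1$ on $R'$. For boolean programs this is order in the sense of Minsky and Papert [6].

A library has **bounded width** if there is an $r$ such that checking consistency on $r$ variables at a time refutes every unsolvable instance [7, 8]. Appendix A.1 gives the definition. Horn-SAT and 2-SAT have bounded width. Graph 3-colouring and linear equations modulo 2 in three variables do not.

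## 4 Trainable compilers

### 4.1 Defining

**4.1.1 Datasets.** A dataset consists of a finite set $X$ of images, a hidden labelling $\sigma:X\to D$, and a probability distribution on examples $(x_1,\dots,x_k;R)$. Every example satisfies $(\sigma x_1,\dots,\sigma x_k)\in R$, and every image occurs in some example. We assume no independence or balance.

**4.1.2 Compilations.** A compilation of a library consists of:

- a dimension $d$ and an encoding $[\![a]\!]\in\mathbb R^d$ of each value;
- a $C^2$ loss $\ell_R:(\mathbb R^d)^k\to[0,\infty)$ for each fibre;
- a readout $\mathrm{out}_f:(\mathbb R^d)^k\to Y$ for each program, which may use a random seed.

It must preserve behavior: $\mathrm{out}_f([\![a_1]\!],\dots,[\![a_k]\!])=f(\mathbf a)$ for every seed. Any behavior-preserving smooth relaxation, followed by any smooth nonnegative loss, is a compilation. Cajal with cross entropy is an example.

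A compilation is **discrete** if $\mathrm{out}_f(g_1,\dots,g_k)=f(\rho(g_1),\dots,\rho(g_k))$ for a decoder $\rho:\mathbb R^d\to D$ that depends only on the seed. Each image then denotes a value, and the source program itself produces the output.

**4.1.3 Correctness.** A network supplies an embedding $g:X\to\mathbb R^d$. Its loss is

$$L(g)=\mathbb E\,\ell_R(g(x_1),\dots,g(x_k)).$$

Its error $\mathrm{err}(g)$ is the probability, over the example and the seed, that the readout returns the wrong output.

A compilation is **$\varepsilon$-correct** if for every dataset there is a $\gamma>0$ such that every $\gamma$-stationary embedding has error at most $\varepsilon$. The compilation is fixed before the dataset is chosen.

### 4.2 Compiling

**4.2.1 An incorrect approach.** Cajal compiles $\mathsf{eq}$ to $(x_1y_1+x_2y_2,\ x_1y_2+x_2y_1)$. The two outputs differ by $st$, where $s=x_1-x_2$ and $t=y_1-y_2$. Reading them as logits, the cross entropy for the answer $\mathsf{tt}$ is $\psi(st)$ with $\psi(u)=\ln(1+e^{-u})$.

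Take two even images for each argument, weighted so that

$$L=0.45\,\psi(st)+0.45\,\psi(s't')+0.05\,\psi(st')+0.05\,\psi(s't).$$

Let $M=\ln9$, and consider $s=t=\sqrt M$, $s'=t'=-\sqrt M$. Near this point, use the logarithms $m_1,\dots,m_4$ of the absolute values of the four products. They lie on the hyperplane $m_1+m_2=m_3+m_4$.

The gradient in these coordinates is $0.045M(-1,-1,1,1)$, which is normal to the hyperplane. The Hessian is diagonal, with positive entries $0.45(0.09M^2-0.1M)$ and $0.05(0.09M^2+0.9M)$. So the point is a local minimum, and its error is $0.1$.

**4.2.2 A correct approach.** The scalars $s'$ and $t'$ cannot change sign without passing through zero. Vectors can turn around instead. From now on we write an embedded value as

$$g=(q,z),\qquad q\in\mathbb R^D,\qquad z=(z_a)_{a\in D}\in(\mathbb R^n)^D,$$

so $d=(n+1)|D|$. We encode $[\![a]\!]=(e_a,\ e_a\otimes\nu_0)$ for a fixed unit vector $\nu_0\in\mathbb R^n$.

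Suppose every program has order at most two. Choose separators (1) with $\theta_{R',R}=-\theta_{R,R'}$, and compile each to

$$\Theta_{R,R'}=\sum_{i,a}b_i(a)\,q_{i,a}+\sum_{i<j}\sum_{a,b}c_{ij}(a,b)\,\langle z_{i,a},z_{j,b}\rangle .$$

These maps are affine in each argument. For $\mathsf{eq}$ one can take the sum of $n$ copies of Cajal's $st$.

The readout returns the output whose fibre $R$ has $\Theta_{R,R'}>0$ for all other fibres $R'$ of the program. If there is no such fibre, it returns anything. With $\psi_n(u)=\ln(1+n^{-u})$ and $n\ge2$, the loss is

$$\ell_R=\sum_{R'\ne R}\psi_n(\Theta_{R,R'})+2\lambda\sum_i\|g_i\|^2,\qquad \lambda=c\,\frac{\ln^2n}{n}.$$

Here $c$ is a large enough constant depending on the library. We call this the **quadratic compiler**.

**4.2.3 A discrete approach.** The quadratic compiler buys accuracy with dimension, and its vectors need not denote values. Our **discrete compiler** fixes $n=24$. It penalizes a quantity only relative to the size of another quantity that should bound it, and this comparison works at all scales at once.

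For $A\subseteq D$ write $q(A)=\sum_{a\in A}q_a$ and $z(A)=\sum_{a\in A}z_a$. For a function $S$ of $(g_1,\dots,g_k)$, write $S(\mathbf a)$ for its value at $([\![a_1]\!],\dots,[\![a_k]\!])$. Define

$$s_{iAjB}=\|z_i(A)-z_j(B)\|^2 .$$

Thus $s_{iAjB}(\mathbf a)$ is $0$ if the statements $a_i\in A$ and $a_j\in B$ agree, and $1$ otherwise.

Fix a fibre $R$. The affine functions $G$ of $(q_1,\dots,q_k)$ with $G(\mathbf a)\ge0$ on $R$ form a polyhedral cone. Choose a finite set $\mathcal G_R$ of generators, scaled so that their nonzero values on $R$ are at least $2$. The **tests** of $R$ are the following pairs $(S,T)$, each of which satisfies $S(\mathbf a)\le T(\mathbf a)$ on $R$.

- **Type I.** $(s_{iAjB},H)$, where $H$ is the sum of a subset of $\mathcal G_R$, provided $s_{iAjB}(\mathbf a)=0$ for every $\mathbf a\in R$ with $H(\mathbf a)=0$. Taking $A=B=\emptyset$ gives the tests $(0,G)$.
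- **Type II.** $(q_{i,b},\ s_{iAiB})$, where $b$ lies in exactly one of $A$ and $B$.

Let $\beta_j=2^{-4^j}$. For a precision parameter $J$, put $\eta=\beta_{2J}$. The loss $\ell_R$ is the average over the tests of

$$\Phi(S,T)=\frac{(S-T)_+^4}{T_+^3+\eta^3},\qquad u_+=\max(u,0).$$

The decoder's seed is a scale $\beta$, uniform in $\{\beta_J,\dots,\beta_{2J-1}\}$, and an independent shift $\omega$, uniform in $[0,1]^{25}$. Given $(q,z)$, the decoder forms the support $P=\{a:q_a>\beta\}$ and gives each $A\subseteq P$ the key

$$\kappa(A)=\big\lfloor (q(A),z(A))/\beta+\omega\big\rfloor\in\mathbb Z^{25}.$$

It sorts the subsets of $P$ lexicographically by key, obtaining an order $\prec$. It returns $h(P,\prec)$, where $h$ is a finite table built in Appendix B.7. If $P$ is empty or two keys coincide, it returns a fixed value.

**4.2.4 Proving the compilers are correct.** Each compiler works whenever any compiler of its kind could.

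> **Theorem 1 (Correct compilers exist exactly at order two).**
>
> (a) If every program has order at most two, the quadratic compiler is $O(\ln^2 n/n)$-correct.
>
> (b) Otherwise there is a dataset on which every compilation has, for every $\gamma>0$, a $\gamma$-stationary embedding of error at least $1/2$.

> **Theorem 2 (Correct discrete compilers exist exactly at bounded width).**
>
> (a) If the library has bounded width, then for all large $J$ the discrete compiler is $O(1/J)$-correct. Its dimension is $25|D|$ for every $J$.
>
> (b) Otherwise there are a dataset and an $\varepsilon_0>0$ such that every discrete compilation has, for every $\gamma>0$, a $\gamma$-stationary embedding of error at least $\varepsilon_0$.

Constants in $O(\cdot)$ depend only on the library. In particular, for $m$ equally weighted examples, some $J=O(m)$ makes the decoded values fit every example with probability at least $1/2$. The dimension does not change.

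*Outline of Proof.* For the positive parts, we move the embedding toward the hidden labelling. Given a value $a$ and a unit vector $\nu\in\mathbb R^n$, consider the path

$$q^t=(1-t^2)\,q+t^2e_a,\qquad z^t=\sqrt{1-t^2}\;z+t\,e_a\otimes\nu.\tag{2}$$

For a tuple $\mathbf a$, move each $g_i$ along (2) with value $a_i$ and a common $\nu$. Let $\mathcal D_{\mathbf a}\ell$ be the coefficient of $t^2$ in $\ell(g_1^t,\dots,g_k^t)$, averaged over $\nu$ in an orthonormal basis of $\mathbb R^n$. At a stationary point, the corresponding coefficient of $L$ cannot be negative. The following lemma therefore bounds the loss there.

> **Lemma 3 (Large losses can be decreased).** Both compilers satisfy $\mathcal D_{\mathbf a}\ell_R\le\alpha-\ell_R/2$ everywhere, for all $\mathbf a\in R$. For the quadratic compiler $\alpha=O(\ln^2n/n)$. For the discrete compiler $\alpha=1$. Both also satisfy $\sum_i\|g_i\|\le C(1+\ell_R)$ for a constant $C$ depending on the compilation.

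The bound $\alpha=1$ does not depend on $\eta$. As $\eta$ shrinks, a bounded loss becomes a stronger and stronger statement.

> **Lemma 4 (Bounded losses decode correctly).** Under bounded width, every embedding with $L\le3$ for the discrete compiler has error $O(1/J)$.

For the negative parts we use *vector solutions*, the semidefinite relaxation of solutions (Appendix A.2). They let us copy a stationary point from an unsolvable instance to a genuine dataset.

> **Lemma 5 (Vector solutions trap every compiler).** Let an instance $I$ have a vector solution. There is a dataset whose images are pairs $(v,a)$ of a variable and a value, such that erasing the values from a random example gives a uniformly random constraint of $I$. On it, every compilation has, for every $\gamma>0$, a $\gamma$-stationary embedding in which $g(v,a)$ does not depend on $a$.
>
> If the losses tend to infinity at infinity, we can take $\gamma=0$. After a change to the losses that is arbitrarily small in $C^2$ norm, this embedding is then a local minimum with positive definite Hessian.

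A local minimum of that kind attracts an open set of initializations. Complete proofs are in Appendix B.

### 4.3 Linking

Now let the embedding come from a network $x\mapsto W\varphi(x)$. Here $W$ is the last layer and $\varphi$ is everything before it, which may be arbitrarily nonlinear. Say that $\varphi$ **represents** the labelling if some matrix $W^*$ has $W^*\varphi(x)=e_{\sigma(x)}$ for all images. The learner does not know $W^*$. The condition holds automatically when the feature vectors are linearly independent.

> **Theorem 6 (Linked networks learn the task).** Link either compiler, under the hypothesis of Theorem 1(a) or 2(a), with a network whose features represent the labelling.
>
> (a) Every stationary $W$ satisfies the error bound of that theorem.
>
> (b) With $\varphi$ fixed, gradient flow on $W$ converges from every initialization. For almost every initialization, the limit satisfies that error bound.

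Part (a) also covers training all layers of a smooth network. A point that is stationary in all weights is stationary in $W$, so only the final features need to represent the labelling. The proof is in Appendix B.8.

## 5 Examples

| Library | Correct compiler | Correct discrete compiler | Reason |
|---|---|---|---|
| All two-argument boolean programs, if-then-else, and majority of three | yes | yes | fibres are 2-CNF |
| AND of $k$ booleans | yes | yes | fibres are Horn |
| Sum of two digits | yes | yes | fibres are partial bijections |
| AND and OR of three booleans, together | yes | no | order one; contains monotone 3-SAT |
| Equality of two digits | yes | no | order two; contains 10-colouring |
| Sum of three digits | yes | no | order one; the fibre of 1 is 1-in-3 SAT |
| Parity of three booleans | no | no | order three |

The first row contains all four classification tasks of [1]. The fourth shows that discrete correctness can be lost by sharing a network between two programs, each of which is fine alone. The last shows that the obstruction is not computational hardness, since Gaussian elimination fits any parity dataset.

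## 6 Related Work

### 6.1 Compiling to neurons

The question and the running example come from Cajal [1], which has since been extended with iteration [2]. Those papers prove that compiled neurons preserve evaluation. Sheneman [3] proves that a compiler preserves values and gradients. None of these theorems describes the outcome of training.

### 6.2 Neurosymbolic learning

Van Krieken et al. [14] characterize when the minima of one loss, the semantic loss, are convex or connected. He and Li [15] and Takemura et al. [16] view a dataset as a constraint satisfaction problem, as we do. They ask when its solution is unique, which concerns the global optimum. We ask whether any differentiable loss makes all stationary points good. We know of no earlier classification of that property.

### 6.3 Low-rank optimization

Replacing scalars by vectors is the Burer–Monteiro method, and our averaging over directions follows that literature. General exact guarantees use rank of order the square root of the number of constraints [17]. For MaxCut-type problems, rank $n$ gives error $O(1/n)$ [18], and Theorem 1(a) is in this spirit.

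Constant rank on arbitrary graphs is known for noiseless synchronization [19, 20], which corresponds to programs such as $\mathsf{eq}$. Theorem 2 obtains constant dimension for every bounded-width library, and shows that no other library allows it in any dimension.

### 6.4 Constraint satisfaction

Barto and Kozik [8] round near-optimal solutions of a semidefinite program for any bounded-width language. We borrow their use of a random scale and of weak Prague instances. Our vectors need not be near any semidefinite solution, and our decoder never sees the dataset. Rounding through orders on subsets appears in Brady's notes [12], and the closure step in B.7 appears in [13].

We rely on Kozik's consistency theorem [9] and on the semidefinite lower bounds of [10, 11]. Matching pairwise marginals, as in Theorem 1(b), are a known obstruction to approximation [21] and to statistical query algorithms [22]. The new ingredients are the loss $\Phi$ with its scale-free descent inequality, and the transfer of stationary points in Lemma 5.

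## 7 Discussion

Compiler correctness theorems can cover learning, and two classical properties of the source program decide when. The results have several limits.

They concern noiseless data and finite outputs. They guarantee correct outputs, but not recovery of $\sigma$, which the data may not determine. The impossibility results concern stationary points on worst-case datasets, so the programs they cover may still train well on typical data.

The discrete compiler is also far from practical. It works from the program's truth table, its number of tests grows quickly with $k$ and $|D|$, and $\eta$ is doubly exponentially small in $1/\varepsilon$. We prove no bound on training time. Finding a well-conditioned version, and deciding whether Theorem 1(a) can hold in a fixed dimension, remain open.

## A Definitions

### A.1 Bounded width

An instance is *$r$-consistent* if it has a nonempty family of partial solutions on at most $r$ variables, closed under restriction, in which every member on fewer than $r$ variables extends to any further variable. The set $\Gamma$ has *bounded width* if, for some $r$, every $r$-consistent instance has a solution.

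### A.2 Vector solutions

A vector solution consists of Euclidean vectors $u_{v,a}$ and, for each constraint $C=(v_1,\dots,v_k;R)$, a distribution $\mu_C$ on $R$. They must satisfy

$$\langle u_{v_i,b},u_{v_j,b'}\rangle=\Pr_{\mathbf a\sim\mu_C}[a_i=b,\ a_j=b']\tag{3}$$

for all values $b,b'$ and all positions $i,j$, including $i=j$.

**Fact A** ([10, Theorem 2]; also [11]). *If $\Gamma$ does not have bounded width, some instance has a vector solution but no solution.*

The cited theorem gives unsolvable instances that are feasible at any fixed level of the Lasserre hierarchy. At a sufficiently large level, a feasible point restricts to a vector solution.

### A.3 Consistent instances

An instance with arbitrary relations is *arc consistent* if each variable $v$ has a nonempty set $P_v$ such that every constraint $(v_1,\dots,v_k;F)$ projects onto $P_{v_i}$ in position $i$.

A *step* passes through a constraint from position $i$ to position $j$. It sends a set $A$ to

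$$F_{ij}(A)=\{a_j:\mathbf a\in F,\ a_i\in A\}.$$

A *pattern* $p$ is a walk made of steps. We write $A+p$ for the image of $A$, $-p$ for the reversed walk, and $p+p'$ for concatenation.

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation when applied coordinatewise. It is *idempotent* if it sends each $(a,\dots,a)$ to $a$. We call $\Gamma$ a *core* if all its unary polymorphisms are bijections. Every $\Gamma$ retracts onto a core by a unary polymorphism. Passing to the core and adding singleton relations preserve bounded width [8, §3.2].

**Fact B** ([9, Theorem A.2 of the arXiv version]). *Let $\Gamma$ be a core of bounded width. Take an arc-consistent instance whose sets and relations are closed under the idempotent polymorphisms of $\Gamma$. Suppose that for every $v$, every $a\in P_v$ and all patterns $p,p'$ from $v$ to $v$, there is an $m$ with $a\in\{a\}+m(p+p')+p$. Then the instance has a solution.*

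### A.4 Aligned signatures

A *signature* $(P,\kappa)$ is a nonempty $P\subseteq D$ with an injection $\kappa$ from the subsets of $P$ into a linear order. It induces an order $\prec$ on those subsets.

Signatures $(P_1,\kappa_1),\dots,(P_k,\kappa_k)$ with keys in the same linear order are *aligned for $R$* if there is an $F\subseteq R$ with two properties. First, $F$ projects onto each $P_i$. Second, for all $i,j$ and $A\subseteq P_i$, the set $B=F_{ij}(A)$ satisfies

$$\kappa_i(A)<\kappa_j(B),\qquad\text{or}\qquad\kappa_i(A)=\kappa_j(B)\ \text{ and }\ F_{ji}(B)=A.\tag{4}$$

## B Proofs

### B.1 Theorem 1 (Correct compilers exist exactly at order two)

*Proof.* **Part (a).** Since $\Theta_{R,R'}(\mathbf a)=\theta_{R,R'}(\mathbf a)$, the readout preserves behavior. If the readout is wrong on an example, some $\Theta_{R,R'}\le0$, and so $\ell_R\ge\ln2$. By B.3, for small $\gamma$ every $\gamma$-stationary embedding has error at most $3\alpha/\ln2$.

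**Part (b).** Suppose two fibres $R\neq R'$ of one program have no separator (1). Map each tuple to its vector of indicators of the events $a_i=b,\ a_j=b'$, for $i\le j$. The convex hulls of the images of $R$ and $R'$ must meet, since a strictly separating hyperplane would rescale to a separator. So there are distributions $\mu$ on $R$ and $\mu'$ on $R'$ with the same single and pairwise marginals.

Take the instance with the two constraints $(v_1,\dots,v_k;R)$ and $(v_1,\dots,v_k;R')$. Let $u_{v_i,b}\in L^2(\mu)$ be the indicator of $a_i=b$. This is a vector solution. At the embedding given by Lemma 5, the readout receives the same input on every example. Two different outputs are each required with probability $1/2$, so the error is at least $1/2$. ∎

### B.2 Theorem 2 (Correct discrete compilers exist exactly at bounded width)

*Proof.* **Part (a).** By B.3, for small $\gamma$ every $\gamma$-stationary embedding has $L\le3$. Lemma 4 bounds its error. Preservation of behavior is checked at the end of B.6.

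**Part (b).** Apply Lemma 5 to the instance from Fact A, and let $m$ be its number of constraints. For each seed, $v\mapsto\rho(g(v,a))$ is a well-defined assignment. It is not a solution, so it violates some constraint. The readout is wrong on every example lying over that constraint. Hence the error is at least $\varepsilon_0=1/m$. ∎

### B.3 Lemma (Stationary embeddings have bounded loss)

*For either compiler and any dataset, there is a $\gamma>0$ such that every $\gamma$-stationary embedding has $L\le3\alpha$.*

*Proof.* Move each $g(x)$ along (2) with value $\sigma(x)$ and a common $\nu$. Then $g^t=g+t\xi+t^2\zeta+O(t^3)$, where

$$\xi(x)=(0,\ e_{\sigma(x)}\otimes\nu),\qquad\zeta(x)=(e_{\sigma(x)}-q(x),\ -z(x)/2).$$

The coefficient of $t^2$ in $L(g^t)$ is

$$\langle\nabla L,\zeta\rangle+\tfrac12\nabla^2L[\xi,\xi]\ \ge\ -\gamma\big(\|\zeta\|+|X|/2\big)\ \ge\ -\gamma C'(1+L).$$

The last step uses the growth bound of Lemma 3, and $C'$ depends on the dataset and the compilation.

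The hidden tuple of each example lies in its fibre. So by Lemma 3, the average of this coefficient over $\nu$ is at most $\alpha-L/2$. Thus $L/2\le\alpha+\gamma C'(1+L)$, which gives $L\le3\alpha$ for small $\gamma$. ∎

### B.4 Lemma 5 (Vector solutions trap every compiler)

*Proof.* Discard variables that occur in no constraint. By (3) with $i=j$, the vectors $u_{v,a}$ for fixed $v$ are orthogonal, and their squared norms sum to $1$.

The images are the pairs $(v,a)$ with $u_{v,a}\ne0$, labelled by $\sigma(v,a)=a$. To draw an example, choose a constraint $C=(v_1,\dots,v_k;R)$ uniformly and then $\mathbf a\sim\mu_C$. Return $((v_1,a_1),\dots,(v_k,a_k);R)$. This is a dataset, and it does not depend on the compilation.

Given a compilation, put $L_I(g)=\mathbb E_C\,\ell_R(g_{v_1},\dots,g_{v_k})$. Since $L_I\geq0$, the function $L_I(g)+\gamma\sqrt{1+\|g\|^2}$ has a minimizer $g^*$. The added term has gradient and Hessian of norm at most $\gamma$, so $g^*$ is $\gamma$-stationary for $L_I$.

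Define $g(v,a)=g^*_v$, and let $\xi$ be any perturbation of $g$, extended by zero to pairs that are not images. At $g$, the derivatives of an example's loss depend on $C$ but not on $\mathbf a$.

**Gradient.** Put $\bar\xi_v=\sum_a\|u_{v,a}\|^2\,\xi(v,a)$. Then $\|\bar\xi\|\le\|\xi\|$ and

$$\langle\nabla L(g),\xi\rangle=\langle\nabla L_I(g^*),\bar\xi\rangle .$$

So $\|\nabla L(g)\|\le\gamma$.

**Hessian.** For each coordinate $r$ of the vectors $u$, put $\xi^r_v=\sum_a u_{v,a}(r)\,\xi(v,a)$. By (3),

$$\nabla^2L(g)[\xi,\xi]=\mathbb E_C\sum_{i,j}\sum_{a,b}\langle u_{v_i,a},u_{v_j,b}\rangle\,\nabla^2_{ij}\ell_R[\xi(v_i,a),\xi(v_j,b)]=\sum_r\nabla^2L_I(g^*)[\xi^r,\xi^r].\tag{5}$$

By orthogonality,

$$\sum_r\|\xi^r\|^2=\sum_{v,a}\|u_{v,a}\|^2\|\xi(v,a)\|^2\le\|\xi\|^2.\tag{6}$$

Hence $\nabla^2L(g)\succeq-\gamma I$.

**Local minima.** If the losses tend to infinity at infinity, take $g^*$ to minimize $L_I$ itself. This gives $\gamma=0$.

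Let $\chi\ge0$ be smooth and compactly supported, and equal to $\|\cdot-g_v^*\|^2$ near each $g^*_v$. Add $\delta\sum_i\chi(g_i)$ to every loss, for any $\delta>0$. Then $g^*$ still minimizes $L_I$, now with positive definite Hessian. The middle term of (6) is positive for $\xi\neq0$, so (5) is positive definite too. ∎

### B.5 Lemma 3 (Large losses can be decreased)

*Proof.* Fix $\mathbf a\in R$ and write $\mathcal D=\mathcal D_{\mathbf a}$.

**The quadratic compiler.** Let $M=\sum_i\|g_i\|^2$. Along (2),

$$\Theta^t=(1-t^2)\Theta+t^2\theta(\mathbf a)+t\sqrt{1-t^2}\,\langle w,\nu\rangle,$$

where $w$ is a fixed linear combination of the $z_{i,b}$. In particular $\|w\|^2=O(M)$. Therefore

$$\mathcal D\psi_n(\Theta)=\psi_n'(\Theta)\,(\theta(\mathbf a)-\Theta)+\psi_n''(\Theta)\,\frac{\|w\|^2}{2n}.$$

By convexity and $\theta(\mathbf a)\ge1$, the first term is at most $1/n-\psi_n(\Theta)$. Since $\psi_n''\le(\ln n)^2/4$, the second terms sum over $R'$ to at most $\lambda M$ when $c$ is large enough.

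Also $\mathcal D\|z_i\|^2=1-\|z_i\|^2$, and $\mathcal D\|q_i\|^2=2\langle q_i,e_{a_i}-q_i\rangle\le1-\|q_i\|^2$. So $\mathcal DM\le2k-M$, and

$$\mathcal D\ell_R\le\frac{|Y|}{n}+4k\lambda-\sum_{R'}\psi_n(\Theta_{R,R'})-\lambda M\le\alpha-\ell_R/2.$$

Here $\alpha=|Y|/n+4\lambda\max k$. The growth bound follows from $\ell_R\ge2\lambda M$.

**The discrete compiler.** We show that $\mathcal D\Phi\le1-\Phi$ for every test. Put $r=(S-T)_+$, $\tau=T_+$ and $N=\tau^3+\eta^3$. The function $\Phi=r^4/N$ is $C^2$, with

$$\Phi_S=\frac{4r^3}{N},\qquad\Phi_T=-\frac{4r^3}{N}-\frac{3r^4\tau^2}{N^2},\qquad\Phi_{SS}=\frac{12r^2}{N},$$

$$\Phi_{TT}=\frac{12r^2}{N}+\frac{24r^3\tau^2}{N^2}+\frac{18r^4\tau^4}{N^3}-\frac{6r^4\tau}{N^2}\le\frac{12r^2}{N}+\frac{24r^3\tau^2}{N^2}+\frac{12r^4\tau}{N^2}.$$

Along (2), an affine function $G$ of the $q_i$ becomes $G+t^2(G(\mathbf a)-G)$. A quantity $s=\|w\|^2$ with $w=z_i(A)-z_j(B)$ becomes

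$$s\pm2t\,s(\mathbf a)\langle w,\nu\rangle+t^2(s(\mathbf a)-s)+O(t^3).$$

Each test has one argument of each kind. The average of $\langle w,\nu\rangle^2$ is $s/24$, so

$$\mathcal D\Phi=-(S\Phi_S+T\Phi_T)+E,\qquad E=S(\mathbf a)\Phi_S+T(\mathbf a)\Phi_T+\frac{s(\mathbf a)\,s}{12}\,\Phi_{ss}.$$

Here $\Phi_{ss}$ is the second derivative in the argument $s$. Since

$$S\Phi_S+T\Phi_T=\Phi\cdot(4-3\tau^3/N)\ge\Phi,$$

it remains to show that $E\le1$.

- **Case $s(\mathbf a)=0$.** For both types, $S(\mathbf a)=0$ and $T(\mathbf a)\ge0$. As $\Phi_T\le0$, we get $E\le0$.

- **Case $s(\mathbf a)=1$, Type I.** Here $S(\mathbf a)=1$, $T(\mathbf a)\ge2$ and $s=S\le r+\tau$. Using $\tau r^2\le\tau^3+r^3$,
$$E\le\frac{4r^3-8r^3+(r+\tau)r^2}{N}\le\frac{\tau^3}{N}\le1.$$

- **Case $s(\mathbf a)=1$, Type II.** Here $S(\mathbf a)\le1=T(\mathbf a)$ and $s=\tau$. Put $y=r^2\tau/N$. Since $\tau^3\le N$, we have $r^3\tau^3/N^2\le y^{3/2}$. Using $2y^{3/2}\le y+y^2$,
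$$E\le-3y^2+(y+2y^{3/2}+y^2)\le2y-y^2\le1.$$

Averaging over the tests gives $\mathcal D\ell_R\le1-\ell_R$.

For the growth bound, the tests $(0,G)$ give $G\ge-O(\ell_R^{1/4})$ for every generator. Both $q_{i,b}$ and $1-q_{i,b}$ are nonnegative combinations of generators, so $|q_{i,b}|=O((1+\ell_R)^{1/4})$.

The constant $1$ is also such a combination, so the sum $H$ of all generators is positive on $R$. Hence $(\|z_{i,b}\|^2,H)$ is a test of Type I. It gives

$$\|z_{i,b}\|^2\le H+O\big((\ell_R(H_+^3+1))^{1/4}\big)=O(1+\ell_R).\qquad∎$$

### B.6 Lemma 4 (Bounded losses decode correctly)

*Proof.* Take $J$ large in terms of the library. For an example with fibre $R$, call the following numbers its *statistics*: the generators $G\in\mathcal G_R$, the quantities $s_{iAjB}$, and the differences $\Delta_{iAjB}=q_j(B)-q_i(A)$. The differences include each $q_{i,b}$.

We exclude two events. The first is $\ell_R>1/\beta_J$, which has probability at most $3\beta_J$ by Markov's inequality. The second is that some statistic has absolute value in $(\beta^4,\beta]$. The $J$ possible intervals are disjoint, so this has probability $O(1/J)$.

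Every statistic is now either *small*, with absolute value at most $\beta^4$, or has absolute value above $\beta$. In particular, a statistic of absolute value $O(\beta^2)$ is small. Each test has $\Phi=O(1/\beta)$, and $\eta\le\beta^4$. So for every test,

$$T\le O(\beta^4)\quad\Longrightarrow\quad(S-T)_+=O(\beta^{11/4})=O(\beta^2).\tag{7}$$

**Step 1: choosing $F$.** By (7) for the tests $(0,G)$, each generator is small or exceeds $\beta$. Let $H$ be the sum of the small generators, so $|H|=O(\beta^4)$. Put

$$F=\{\mathbf a\in R:H(\mathbf a)=0\}.$$

Let $U$ be the constant $-1$ or one of the functions $\pm\Delta_{iAjB}$, and suppose $U(\mathbf a)\ge0$ on $F$. For a large constant $K$, the function $U+KH$ is nonnegative on $R$. Hence $U+KH=\sum_G\lambda_GG$ with all $\lambda_G\ge0$. There are finitely many choices of $(R,U,H)$, so these coefficients can be fixed in advance. Evaluating at our example,

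$$U\ \ge\sum_{G\text{ not small}}\lambda_G\,\beta-O(\beta^4).\tag{8}$$

This has three consequences.

- $F\ne\emptyset$. Otherwise (8) would apply to $U=-1$.
- If a difference $\Delta$ vanishes on $F$, it is small. Apply (8) to $\pm\Delta$.
- If $\Delta\ge0$ on $F$ and $\Delta(\mathbf a)>0$ for some $\mathbf a\in F$, then $\Delta>\beta$. Indeed, the small generators vanish at $\mathbf a$, so some other generator has $\lambda_G>0$. Then (8) gives $\Delta>\beta^4$.

Applying the last two to $q_{i,b}$ shows that the decoder's support $P_i$ is the $i$th projection of $F$.

**Step 2: keys are distinct.** Let $A\ne B$ be subsets of $P_i$, and let $b$ lie in exactly one of them. If $s_{iAiB}$ were small, the Type II test and (7) would give $q_{i,b}\le O(\beta^2)$. But $q_{i,b}>\beta$. So $s_{iAiB}>\beta$, and some coordinate of $z_i(A)-z_i(B)$ has absolute value above $\sqrt{\beta/24}\ge\beta$. The keys therefore differ.

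**Step 3: keys are aligned.** Let $A\subseteq P_i$ and $B=F_{ij}(A)$. Then $\Delta_{iAjB}\ge0$ on $F$.

If it is positive somewhere on $F$, then $q_j(B)>q_i(A)+\beta$. Comparing first coordinates gives $\kappa_i(A)<\kappa_j(B)$.

Otherwise $a_i\in A\Leftrightarrow a_j\in B$ on $F$. Then $F_{ji}(B)=A$, the difference $\Delta_{iAjB}$ is small, and $(s_{iAjB},H)$ is a test of Type I. By (7), $s_{iAjB}$ is small too. So $(q_i(A),z_i(A))$ and $(q_j(B),z_j(B))$ differ by at most $\beta^2$ in each coordinate. Their keys agree except with probability $25\beta$ over $\omega$.

By a union bound, the signatures are aligned for $R$ except with total probability $O(1/J)$. When they are aligned, B.7 shows that the decoded tuple lies in $R$. This proves the error bound.

**Preservation of behavior.** Suppose the arguments encode a tuple of $R$. Then $\ell_R=0$, and every statistic is zero or has absolute value at least $1$. The vectors that must share a key in Step 3 are identical. So no excluded event occurs, and the decoded tuple lies in $R$ for every seed. ∎

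### B.7 Lemma (Orders on subsets determine values)

*If $\Gamma$ has bounded width, there is a table $h$ such that $(h(P_1,\prec_1),\dots,h(P_k,\prec_k))\in R$ whenever the signatures are aligned for $R\in\Gamma$.*

*Proof.* Form a countable instance whose variables are all signatures with keys in $\mathbb N$. Impose $R$ on each tuple that is aligned for $R$.

**Step 1: finite subinstances have solutions.** Take a finite subinstance and replace each relation by its witness $F$. To avoid repeated variables, give each occurrence of a variable a fresh copy with the same signature, joined to the original by equality on $P$. These equalities also satisfy (4). The result is arc consistent.

By (4), keys never decrease along a pattern. So if a pattern from $v$ to $v$ returns a set $A\subseteq P_v$ to itself, all keys along the way are equal. For patterns $p,p'$ from $v$ to $v$, this gives the weak Prague conditions:

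1. If $A+p=A$, then $A-p=A$, because (4) lets us reverse each step.
2. If $A+p+p'=A$, then $A+p=A$, because keys at $v$ are distinct.

Given $p$ and $p'$, choose $m\ge1$ such that the relation defined by $m(p+p')$ equals its own square. Let $a\in P_v$ and $A=\{a\}+m(p+p')$. Then $A$ is nonempty and $A+m(p+p')=A$. By (1), $a\in A-m(p+p')=A$. By (2), applied to $p$ and the rest of $m(p+p')$, we have $A+p=A$. So the relation defined by $m(p+p')+p$ contains $(a,a)$ for every $a\in P_v$.

Now apply a retraction onto the core to all sets and relations, and close them under the core's idempotent polymorphisms. Both operations preserve arc consistency and keep each relation inside its original fibre, or inside equality.

The relation defined by $m(p+p')+p$ still contains the whole diagonal. For the retraction, map the witnessing tuples. For the closure, note that this relation is itself closed under the polymorphisms and contains the diagonal of a generating set. Fact B now gives a solution.

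**Step 2: only the order matters.** Since $D$ is finite, compactness gives a solution $h_0$ of the whole countable instance. A signature of a given type $(P,\prec)$ is determined by its set of keys. So $h_0$ colours the $2^{|P|}$-element subsets of $\mathbb N$, once for each type.

There are finitely many types. By the infinite Ramsey theorem, there is an infinite $\Omega\subseteq\mathbb N$ on which each of these colourings is constant. Let $h(P,\prec)$ be that constant.

Any aligned tuple uses finitely many keys. Moving them into $\Omega$ by one increasing map preserves both alignment and types. Hence $h$ sends the tuple into $R$. ∎

### B.8 Theorem 6 (Linked networks learn the task)

*Proof.* **Part (a).** Split $W$ into the rows $W_q$ and $W_z$ that produce $q$ and $z$. The weights

$$W_q^t=(1-t^2)W_q+t^2W^*,\qquad W_z^t=\sqrt{1-t^2}\,W_z+t\,W^*\otimes\nu$$

move every image along (2) with value $\sigma(x)$. At a stationary $W$, the coefficient of $t^2$ in the loss is nonnegative. Averaging over $\nu$ and applying Lemma 3 gives $L\le2\alpha$. The error bounds in B.1 and B.2 use only $L\le3\alpha$.

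**Part (b).** The rows of the gradient lie in the span of the features. On matrices with rows in that span, the growth bound of Lemma 3 makes the sublevel sets of the loss bounded. So every trajectory exists for all positive time and is bounded.

The loss is analytic for the quadratic compiler, and $C^2$ and semialgebraic for the discrete one. In both cases a bounded gradient trajectory converges to a critical point, by the Łojasiewicz–Kurdyka theorem [5].

The time-one map of the flow is $C^1$ with invertible derivative. For such a map, the points converging to fixed points with an eigenvalue of modulus above $1$ form a null set [4, Theorem 2]. A critical point with a negative Hessian eigenvalue is a fixed point of this kind. So for almost every initialization the limit is stationary, and part (a) applies. ∎
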